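# Exact Bayesian sampling from expensive likelihoods with optimally emulated MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-based samplers such as GP-MH of Järvenpää and Corander imitate an exact Metropolis-Hastings (MH) chain and evaluate the likelihood only when an accept/reject decision is in doubt. We determine how many evaluations such an imitation really needs. Suppose the log-likelihood has Hölder smoothness $s\neq p/2$ on a $p$-dimensional cube and is evaluated with Gaussian noise of standard deviation $\sigma\ge 0$. Then $n$ steps of an MH chain with Barker's acceptance rule, or $n$ independent posterior draws, can be generated with exactly the right joint law from an expected number of evaluations of order
$$n^{p/(2s+p)}+n^{1-s/p}+\sigma n+\sigma^2n .$$
We prove a matching lower bound. For $\sigma=0$ the result extends to random-walk Metropolis under a condition on near-ties. By contrast, any method that reproduces the individual decisions needs at least order $n^{p/(s+p)}+\sigma^2n^2$ evaluations. The saving comes from simulating many artificially noisy evaluations, without error, from a few real ones.

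## 1 Introduction

Markov chain Monte Carlo (MCMC) ordinarily spends one likelihood evaluation on each iteration. This is prohibitive when an evaluation requires solving a differential equation or running a simulator many times. It is also wasteful, because the log-likelihood is usually smooth and the chain keeps returning to the same region.

Järvenpää and Corander (2021), building on Meeds and Welling (2014), proposed to *emulate* the exact sampler. Their GP-MH algorithm draws the proposals and uniform variables of an MH chain, predicts each decision with a Gaussian process (GP), and acquires evaluations when the prediction is too uncertain. Their stated aim is the best possible sample-efficiency, and they leave open how the number of evaluations relates to the accuracy of the output. This raises a basic question. How many evaluations does it take to produce output that cannot be told apart from $n$ iterations of the exact sampler?

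There is an obvious candidate answer for noiseless evaluations. Split the parameter space into $M$ cells and interpolate in each, so that the log-likelihood is known to within $\eta\approx M^{-s/p}$. A decision is then in doubt with probability of order $\eta$, and the total cost $M+n\eta$ is at best of order $n^{p/(s+p)}$. For $p=1$ and $s=2$ this is the cube-root law that Gilks and Wild (1992) observed for adaptive rejection sampling.

We show that this answer is right for methods that work one decision at a time and wrong in general. A cell is visited about $n/M$ times. Its unknown details change the *realisation* of these visits with probability about $\eta n/M$, but they change their *law* by only about $\eta\sqrt{n/M}$ in total variation. If the cell could be inspected with the latter probability, the cost would be $M+\eta\sqrt{Mn}$, which can be made of order $n^{p/(2s+p)}$. The difficulty is to achieve this without any error, at all scales at once, and for a chain whose later visits depend on every earlier decision.

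Our construction does so for $s>p/2$. For $s<p/2$ the finest scales dominate and the cost is $n^{1-s/p}$, still polynomially below $n^{p/(s+p)}$. Neither rate can be improved, even if a constant total variation error is allowed. The table compares the costs for $\sigma=0$ and $s>p/2$.

| Goal | Evaluations | $p=1,\ s=2$ | $p=6,\ s=4$ |
|---|---|---|---|
| Surrogate with uniform error $n^{-1/2}$ (inexact sampling) | $n^{p/(2s)}$ | $n^{1/4}$ | $n^{3/4}$ |
| Reproduce every decision | $n^{p/(s+p)}$ | $n^{1/3}$ | $n^{3/5}$ |
| Reproduce the joint law exactly (this paper) | $n^{p/(2s+p)}$ | $n^{1/5}$ | $n^{3/7}$ |

Section 2 defines the problem and reviews earlier work. Section 3 constructs the samplers and Section 4 gives the lower bounds. Section 5 relates the results to quadrature and to GP models, and Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2 Background

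Let $\Theta=[0,1]^p$, let $\pi(\theta)$ be a known prior density and let $f$ be the log-likelihood. The posterior is $\pi_f(\theta)\propto\pi(\theta)e^{f(\theta)}$. Fix $s,B>0$ and put $r=\lceil s\rceil-1$. We assume that $f$ belongs to the Hölder ball $\mathcal F$ of functions whose partial derivatives of orders $0,\dots,r$ are bounded by $B$ and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $B$.

An *evaluation* at $\theta$ returns $f(\theta)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The values of $s$, $B$ and $\sigma\geq0$ are known. We write $N$ for the number of evaluations and treat other computation, including random number generation, as free.

The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$ may change between occurrences and never depend on $n$ or $\sigma$. In Section 3 they depend only on $(s,p,B)$. We take $n\ge2$ and write
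$$R(n)=\max\{n^{p/(2s+p)},\,n^{1-s/p}\}.$$
The first entry is the larger one exactly when $s>p/2$.

### 2.1 Reference samplers

An MH chain starts from a fixed point $\theta^{(0)}$. At the current point $\theta$ it draws $\theta'\sim q(\cdot\mid\theta)$ and $u\sim\mathcal U([0,1])$, and it moves to $\theta'$ if $u\le a(x)$, where
$$x=f(\theta')-f(\theta)+\log\frac{\pi(\theta')q(\theta\mid\theta')}{\pi(\theta)q(\theta'\mid\theta)}. \tag{1}$$
A proposal outside $\Theta$ has $x=-\infty$. We consider the *Metropolis rule* $a(x)=\min\{1,e^x\}$ and the *Barker rule* $a(x)=e^x/(1+e^x)$ (Barker, 1965). Our third reference sampler draws independently from $\pi_f$. In each case $P_f$ denotes the joint law of the states $\theta^{(1)},\dots,\theta^{(n)}$.

### 2.2 Notions of emulation

An *emulator* is a randomised algorithm that evaluates $f$ at adaptively chosen points, terminates almost surely and returns $n$ states. Each of the following requirements must hold for every $f\in\mathcal F$.

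- An emulator is **exact** if its output has law $P_f$.
- It is **approximate** if the law of its output is within total variation distance $1/4$ of $P_f$.
- It is **pathwise** if, given in advance all the random numbers that drive an MH chain, it returns the resulting states with probability at least $3/4$.
- It is **stepwise** if it returns the states one by one, and each state has the correct transition law conditionally on everything the emulator did up to returning the previous one.

Pathwise emulators are approximate and stepwise emulators are exact. Pathwise emulation is the ideal behind GP-MH, see Järvenpää and Corander (2021, Section 5.3). Squeeze methods and adaptive rejection sampling are stepwise.

### 2.3 Other related literature

Stuart and Teckentrup (2018) bound the error caused by replacing the likelihood with a GP surrogate. Conrad et al. (2016) refine a local surrogate during the run so that the bias vanishes asymptotically, and Davis et al. (2022) balance this bias against the Monte Carlo error. Korattikara et al. (2014) control the error of each decision with a sequential test. None of these samplers is exact at finite $n$.

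Delayed acceptance (Christen and Fox, 2005; Benavoli et al., 2021) evaluates the likelihood for every accepted move. Achddou et al. (2019) give near-minimax adaptive rejection samplers for Hölder densities in a model where each returned point is evaluated. Squeezing (Devroye, 1986; Gilks and Wild, 1992) is the closest earlier route to exact samples at sublinear cost. We are not aware of an earlier exact sampler that improves on its exponent $p/(s+p)$.

Several of our ingredients are known. Algorithm 1 is a rejection sampler with Poisson thinning in the manner of Beskos et al. (2006), and Chen et al. (2026) use a similar device to sample with stochastic queries. We also use Bernoulli factories (Nacu and Peres, 2005), the two-coin form of Barker's rule (Gonçalves et al., 2017) and a multilevel decomposition (Heinrich, 2001). The lower bounds use a correlation test of the kind found in tracing arguments (Dwork et al., 2015) and the sensitivity argument for decision trees (Nisan, 1991). The new element is Theorem 2, which compresses an arbitrary adaptive sequence of noisy evaluations.

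## 3 Exact emulation with virtual likelihood evaluations

GP-MH uses noisy evaluations to imitate exact ones. We go in the opposite direction. We first simulate noisy *virtual* evaluations from far fewer real ones (Sections 3.1 to 3.3). We then drive the reference samplers with the virtual evaluations (Sections 3.4 and 3.5).

### 3.1 Sampling a Gaussian whose mean is rarely inspected

Call a Bernoulli($\rho$) variable a $\rho$-coin. We use the following theorem of Nacu and Peres (2005). If $I\subset(0,1)$ is a closed interval and $G:I\to(0,1)$ is real analytic, then a $G(\rho)$-coin can be made from independent $\rho$-coins without knowing $\rho\in I$, and the number of coins used has an exponential tail uniformly in $\rho\in I$. The sign of an $\mathcal N(\mu,1)$ variable gives a $\Phi(\mu)$-coin, so the theorem has this consequence.

> **(F)** If $G:[-b,b]\to(0,1)$ is real analytic, a $G(\mu)$-coin can be made from independent $\mathcal N(\mu,1)$ variables. Their expected number is bounded uniformly over $|\mu|\le b$.

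Now let $\beta$ be an unknown number with $|\beta|\le\eta$. A *read* of $\beta$ returns an independent $\mathcal N(\beta,\varsigma^2)$ variable. Both $\eta>0$ and $\varsigma\ge0$ are known.

**Algorithm 1** (a draw from $\mathcal N(\beta t,t)$, given $t>0$)

1. Set $\varepsilon=(\eta+\varsigma)\sqrt t$ and write $\mu=\beta/(\eta+\varsigma)$.
2. If $\varepsilon\ge1$, average $\max\{1,\lceil\varsigma^2t\rceil\}$ reads and multiply by $t$. Add Gaussian noise to bring the variance up to $t$, and return the result.
3. Otherwise draw $Y$ from the density proportional to $\phi(y)e^{2\varepsilon|y|}$, and then draw $J\sim\mathrm{Poi}(4\varepsilon|Y|)$.
4. Using (F), toss $J$ coins with success probability $(2-\mu\,\mathrm{sgn}\,Y)/4$.
5. If no toss succeeds, return $\sqrt t\,Y$. Otherwise go back to step 3.

**Proposition 1.** *Algorithm 1 returns an exact $\mathcal N(\beta t,t)$ variable. Its expected number of reads is at most $C\{(\eta+\varsigma)\sqrt t+\varsigma^2t\}$ for an absolute constant $C$.*

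When $\varepsilon$ is small, usually $J=0$ and $\beta$ is not read at all. The square root in this bound is the source of the saving.

### 3.2 Multilevel model for the log-likelihood

At level $l\ge0$, partition $\Theta$ into $2^{lp}$ dyadic cubes. Place in each cube a rescaled copy of a fixed tensor grid with $(r+1)^p$ interior nodes. Let $f_l$ be the piecewise polynomial of coordinate degree $r$ that interpolates $f$ at these nodes, and let $\psi_{l,z}$ be the Lagrange basis function of the node $z$.

These basis functions are uniformly bounded, and at most $(r+1)^p$ from each level are nonzero at any point. Interpolation reproduces the Taylor polynomial of degree $r$, so $\|f-f_l\|_\infty\le C2^{-ls}$. For any $l_0\le L$ we have
$$f(\theta)=\sum_{l=l_0}^{L}\sum_z\beta_{l,z}\psi_{l,z}(\theta)+\{f(\theta)-f_L(\theta)\}, \tag{2}$$
where $\beta_{l_0,z}=f(z)$ and $\beta_{l,z}=f(z)-f_{l-1}(z)$ for $l>l_0$. The coefficients with $l>l_0$ are bounded by $C2^{-ls}$ and the remainder is bounded by $C2^{-Ls}$.

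Each coefficient, and the remainder at any given point, is a linear combination of at most $C$ values of $f$ with bounded weights. It can therefore be read with at most $C$ fresh evaluations and a known $\varsigma\le C\sigma$.

### 3.3 Virtual evaluations

A *request* is a pair $(\theta,\tau)$ with precision $\tau\ge1$. The reply should have law $\mathcal N(f(\theta),1/\tau)$. If $\sigma>1$, we average $\lceil\sigma^2\tau\rceil$ real evaluations and add the missing variance.

Suppose $\sigma\le1$. Let $l_0$ and $L$ be the smallest integers with
$$2^{l_0p}\ge\max\{n^{p/(2s+p)},\sigma^2n\},\qquad 2^{Lp}\ge n .$$
Put $v_l=1+\min\{l-l_0,L-l\}$, so that $\sum_lv_l^{-2}\le4$. Fix $C_0\ge1$ with $\sum_z\psi_{l,z}(\theta)^2\le C_0/8$ for all $l$ and $\theta$.

To each coefficient we attach an independent Brownian motion $W_{l,z}$ with drift $\beta_{l,z}$, together with a clock that starts at zero. The path is generated one time interval at a time, and only when the clock is about to enter that interval.

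- For $l>l_0$ the intervals are $(0,1],(1,2],(2,4],(4,8],\dots$, and the increment over each is drawn with Algorithm 1.
- For $l=l_0$ the intervals have length $\sigma^{-2}$, and each increment is one evaluation at $z$ divided by $\sigma^2$. If $\sigma=0$, a single evaluation gives the drift for all time.

Inside an interval the path is a Brownian bridge. The bridge does not depend on the drift and costs nothing.

**Algorithm 2** (reply to the request $(\theta,\tau)$)

1. For each $(l,z)$ with $\psi_{l,z}(\theta)\ne0$, advance the clock of $W_{l,z}$ by $t_l=C_0v_l^2\tau$. Let $\Delta_{l,z}$ be the resulting increment.
2. Apply Algorithm 1 to $\beta=f(\theta)-f_L(\theta)$ with $t=2\tau$. Call the result $\Delta$.
3. Form $\sum_{l,z}\psi_{l,z}(\theta)\Delta_{l,z}/t_l+\Delta/(2\tau)$. Add Gaussian noise to bring its variance up to $1/\tau$, and return it.

**Theorem 2.** *Fix $f\in\mathcal F$ and suppose $s\ne p/2$. Let requests $(\theta_i,\tau_i)$ be made by any rule that depends on the earlier replies, on independent randomness and possibly on $f$. Suppose that $\mathbb E\sum_i\tau_i\le\kappa n$ for some $\kappa\ge1$. Then, given the past seen by the rule, each reply has law exactly $\mathcal N(f(\theta_i),1/\tau_i)$, and*
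$$\mathbb E N\le C\kappa\{R(n)+\sigma n+\sigma^2n\}.$$
*For $s=p/2$ the same holds with $R(n)$ replaced by $\sqrt n\log^2n$.*

The requests may be spread over $\Theta$ in any way, and no mixing or stationarity is needed. The same replacement of $R(n)$ covers $s=p/2$ in Theorems 3 and 4.

### 3.4 Barker's rule and independent draws

Any method designed for Gaussian log-likelihood noise can be run on virtual evaluations. An example is the penalty method of Ceperley and Dewing (1999), which leaves $\pi_f$ invariant.

We can also remove the artificial noise entirely. By (F), a bounded expected number of requests $(\theta,1)$ yields an $e^{f(\theta)-B-1}$-coin. Such coins suffice for rejection sampling from the prior and for the two-coin form of Barker's rule.

**Theorem 3.** *Let $s\ne p/2$ and $\sigma\ge0$. For independent sampling, and for Barker's rule with any proposal, there is an exact emulator with*
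$$\sup_{f\in\mathcal F}\mathbb E N\le C\{R(n)+\sigma n+\sigma^2n\}.$$
*The constant does not depend on the prior or the proposal.*

### 3.5 The Metropolis rule

For this rule we take $\sigma=0$, since exact emulation is otherwise impossible in general. Indeed, when $\sigma>0$ the output laws of an emulator under different $f$ are mutually absolutely continuous. With a uniform prior and uniform independent proposals, however, the Metropolis chain repeats a state with positive probability if and only if $f$ is nonconstant.

The rule also has a kink at $x=0$, so we limit the frequency of near-ties. Let $x_i$ be the value of (1) at iteration $i$ of the exact chain, and put $h=n^{-s/(2s+p)}$. For $K\ge1$ consider the condition
$$\frac1n\sum_{i=1}^n\mathbb P(|x_i|\le t)\le Kt\qquad\text{for all }t\ge h. \tag{3}$$
It holds, for example, when the finite values of each $x_i$ have a density bounded by $K/2$.

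**Theorem 4.** *Let $s\neq p/2$ and $\sigma=0$. Let $\lambda\in[1/2,1]$ be an upper bound for the probability that a proposal from any point of $\Theta$ falls in $\Theta$. There is an exact emulator of the Metropolis chain which, for every $f\in\mathcal F$ satisfying (3), has*
$$\mathbb E N\le CK\min\Big\{\log n,\frac1{1-\lambda}\Big\}R(n).$$

The emulator does not need to know $K$, and it is exact whether or not (3) holds. One may always take $\lambda=1$. A Gaussian random walk with fixed covariance admits $\lambda<1$, so its cost is of order $R(n)$ with no logarithm.

## 4 Lower bounds

In this section the prior is uniform. For the two chains, the proposal density is symmetric and lies between positive constants $q_-$ and $q_+$ on $\Theta\times\Theta$. This includes every Gaussian random walk with fixed nonsingular covariance. The constants $c$ and $n_0$ depend only on $(s,p,B,q_-,q_+)$.

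**Theorem 5.** *For each of the three reference samplers, every $\sigma\ge0$ and all $n\ge n_0$:*

*(i) every approximate emulator has $\sup_{f\in\mathcal F}\mathbb E N\ge c\{R(n)+\sigma^2n\}$;*

*(ii) every exact emulator has $\sup_{f\in\mathcal F}\mathbb E N\ge c\{R(n)+\sigma n+\sigma^2n\}$.*

Theorem 3 is therefore sharp jointly in $n$ and $\sigma$. All the functions used in the proof satisfy (3) with $K=\max\{1,8q_+/B\}$, so the rate in Theorem 4 is also sharp for random-walk Metropolis. For $\sigma=0$, insisting on exactness costs only a constant factor.

The next result shows that the usual approaches cannot attain these rates. Its proof uses functions of the same kind.

**Proposition 6.** *Let $n\ge n_0$. Every pathwise emulator of either chain has*
$$\sup_{f\in\mathcal F}\mathbb E N\ge c\{n^{p/(s+p)}+\sigma^2n^2\}.$$
*Every stepwise emulator of any of the three samplers has $\sup_{f\in\mathcal F}\mathbb E N\ge c\,n^{p/(s+p)}$.*

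Both exponents in $R(n)$ are strictly smaller than $p/(s+p)$ for all $s$ and $p$. Hence no choice of kernel, tolerance or design strategy, however far it looks ahead, gives an optimal emulator that follows the decisions of the exact chain.

## 5 Interpretations

### 5.1 Exact sampling at the price of one integral

Let $\sigma=0$ and $s>p/2$. The average of a bounded function over $n$ independent posterior draws has error of order $n^{-1/2}$. Expressed through the budget $\bar N=n^{p/(2s+p)}$ of Theorem 3, this error is
$$\bar N^{-1/2-s/p}.$$
Bakhvalov (1959) showed that this is the best rate at which a randomised method can integrate a function in a Hölder ball. A whole exact sample thus costs, in order of magnitude, no more than a single integral of the same accuracy. Plain sample averages attain the rate, and the function to be averaged can be chosen afterwards.

### 5.2 Relation to GP modelling

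Sample paths of a Matérn GP with smoothness $\nu$ are almost surely Hölder of every order $s<\nu$. Given $\delta>0$, we can choose $B$ so that $f\in\mathcal F$ with prior probability at least $1-\delta$. On this event our upper bounds apply. For $\nu>p/2$ and $\sigma=0$ the exponent can be taken arbitrarily close to $p/(2\nu+p)$.

The same exponent governs the information that $n$ noisy observations carry about such a GP (Vakili et al., 2021). The cost of emulation therefore has the order of what the output reveals about $f$. This resembles the reverse Shannon theorem, in which a noisy channel is simulated at the cost of its capacity (Bennett et al., 2002). The analogy ends at $s<p/2$, where point evaluations cost strictly more.

## 6 Summary and discussion

We determined the order of the number of likelihood evaluations needed to reproduce the law of an MCMC run or of an independent posterior sample. It is polynomially smaller than the number needed to reproduce the accept/reject decisions. The optimal emulator pools all visits to a region before deciding whether to inspect it. As a result, its transitions are correct given the earlier states but need not be correct given its record of evaluations. A run should therefore not be stopped or tuned on the basis of that record, just as some perfect samplers must not be interrupted (Fill, 1998).

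The results concern orders of magnitude and have not been tested numerically. They require a known Hölder bound, and the constants can grow rapidly with $p$ and $B$. A logarithmic gap remains at $s=p/2$. Sublinear cost also requires small noise: at fixed $\sigma>0$, Theorem 5 shows that even approximate emulation has linear cost.

Natural next steps are to treat unbounded parameter spaces and gradient-based samplers. It would also be useful to know whether Theorem 2 extends to general GP kernels, for which a local expansion such as (2) need not exist.

## Appendix A. Proofs and mathematical derivations of Section 3

**Proof of Proposition 1.** Suppose $\varepsilon\ge1$ and let $k=\max\{1,\lceil\varsigma^2t\rceil\}$. The scaled average has mean $\beta t$ and variance $t^2\varsigma^2/k\le t$, and $k\le\varepsilon+\varsigma^2t$.

Suppose $\varepsilon<1$. Dividing a read by $\eta+\varsigma$ and adding the missing variance gives an $\mathcal N(\mu,1)$ variable, where $|\mu|\le1$. The functions $(2\pm\mu)/4$ take values in $[1/4,3/4]$. By (F), each coin in step 4 needs at most $C$ reads on average.

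A candidate $y$ is kept with probability
$$\exp\{-\varepsilon|y|(2-\mu\,\mathrm{sgn}\,y)\}=e^{-2\varepsilon|y|+\varepsilon\mu y}.$$
The kept value has density proportional to $\phi(y)e^{\varepsilon\mu y}$, so its law is $\mathcal N(\varepsilon\mu,1)$. Since $\sqrt t\,\varepsilon\mu=\beta t$, the output has the stated law.

A round succeeds with probability $e^{\varepsilon^2\mu^2/2}/\int\phi(y)e^{2\varepsilon|y|}\,dy\ge1/(2e^2)$. It uses $4\varepsilon\,\mathbb E|Y|\le C\varepsilon$ coins on average. Wald's identity now bounds the expected number of reads by $C\varepsilon$. ∎

**Proof of Theorem 2.** If $\sigma>1$, the replies are clearly exact and a request costs at most $2\sigma^2\tau$. Assume $\sigma\le1$, and write $F=\mathbb E\sum_i\tau_i\le\kappa n$.

*Exactness.* Every interval of every path uses its own evaluations and random numbers. We may therefore imagine that all paths are generated in advance. By Proposition 1 they are independent Brownian motions with drifts $\beta_{l,z}$.

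Let $\mathcal H_i$ be generated by the randomness of the requesting rule, the paths up to their clock times before request $i$, and the variables $\Delta$ and the added noise from earlier requests. We claim that the increments of the paths beyond their clocks are independent Brownian motions with the same drifts, independent of $\mathcal H_i$. This holds for $i=1$. Request $i$ advances the clocks by $\mathcal H_i$-measurable amounts, so the Markov property carries the claim to $i+1$.

Given $\mathcal H_i$, the sum in step 3 is consequently Gaussian. Its mean is $f(\theta_i)$ by (2). Its variance is known and is at most
$$\sum_l\frac{C_0/8}{C_0v_l^2\tau_i}+\frac1{2\tau_i}\le\frac1{\tau_i}.$$
The reply therefore has the required law.

*Cost of one path.* Let $T_{l,z}$ be the final clock time. A path at level $l_0$ uses at most $1+\sigma^2T_{l_0,z}$ evaluations.

For $l>l_0$, the time $T_{l,z}$ is either zero or at least one. The lengths of the generated intervals therefore sum to at most $2T_{l,z}$, and their square roots sum to at most $5\sqrt{T_{l,z}}$. Whether an interval is generated is decided before its randomness is used. By Proposition 1, the expected cost of the path is at most
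$$C\big\{(2^{-ls}+\sigma)\,\mathbb E\sqrt{T_{l,z}}+\sigma^2\,\mathbb E T_{l,z}\big\}.$$

*Total cost.* A request advances at most $(r+1)^p$ clocks at each level, and level $l$ has at most $C2^{lp}$ clocks. With the Cauchy-Schwarz inequality this gives
$$\sum_z\mathbb E T_{l,z}\le Cv_l^2F,\qquad \sum_z\mathbb E\sqrt{T_{l,z}}\le Cv_l2^{lp/2}\sqrt F .$$
As $\tau\ge1$ and $\sigma\le1$, step 2 costs at most $C(2^{-Ls}+\sigma)\tau$ on average. Since $v_{l_0}=1$, we obtain
$$\mathbb E N\le C\Big[2^{l_0p}+\sqrt F\sum_{l=l_0+1}^{L}(2^{-ls}+\sigma)v_l2^{lp/2}+\sigma^2F\sum_{l=l_0}^Lv_l^2+(2^{-Ls}+\sigma)F\Big].$$
We bound the terms in turn.

- By the choice of $l_0$, we have $2^{l_0p}\le2^p(n^{p/(2s+p)}+\sigma^2n)$.
- Consider $\sum_lv_l2^{-l(s-p/2)}$. If $s>p/2$, the bound $v_l\le1+l-l_0$ shows that it is at most $C2^{-l_0(s-p/2)}\le Cn^{p/(2s+p)-1/2}$. If $s<p/2$, the bound $v_l\le1+L-l$ shows that it is at most $Cn^{1/2-s/p}$. If $s=p/2$, it is at most $C\log^2n$.
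- Similarly, $\sum_lv_l2^{lp/2}\le C\sqrt n$.
- If $\sigma>0$, then $L-l_0\le1+2\log_2(1/\sigma)$. Hence $\sigma^2\sum_lv_l^2\le\sigma^2(1+L-l_0)^3\le C\sigma$. The term vanishes if $\sigma=0$.
- Finally, $2^{-Ls}\le n^{-s/p}$.

Substituting $F\le\kappa n$ completes the proof. ∎

**Proof of Theorem 3.** Put $\rho(\theta)=e^{f(\theta)-B-1}\in[e^{-2B-1},e^{-1}]$. By (F), a $\rho(\theta)$-coin needs at most $C$ requests $(\theta,1)$ on average.

For an independent draw, repeatedly sample $\theta$ from the prior and keep it if a $\rho(\theta)$-coin succeeds. The kept point has law $\pi_f$.

For a Barker step, put $c_0=\pi(\theta)q(\theta'\mid\theta)$ and $c_1=\pi(\theta')q(\theta\mid\theta')$. Select $\theta$ or $\theta'$ with probabilities proportional to $c_0$ and $c_1$, and toss the coin of the selected point. If the coin succeeds, that point is the next state. Otherwise repeat. The chain moves with probability
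$$\frac{c_1\rho(\theta')}{c_0\rho(\theta)+c_1\rho(\theta')}=\frac{e^x}{1+e^x}.$$

In both cases a round is the last one with probability at least $e^{-2B-1}$. The expected total precision over $n$ states is thus at most $Cn$, and Theorem 2 applies. ∎

**Proof of Theorem 4.** We may assume $h\le1/3$, since otherwise $n$ is bounded and we can run the chain directly. First compute an interpolant $f_l$ with $2\|f-f_l\|_\infty\le h$. This takes at most $Cn^{p/(2s+p)}$ evaluations. Let $\hat x$ denote (1) with $f_l$ in place of $f$, so that $|x-\hat x|\le h$ whenever $x$ is finite.

The law of the chain is unchanged if we propose from the sub-probability density $q(\cdot\mid\theta)/\lambda$ on $\Theta$, stay put with the remaining probability, and accept with probability $\lambda\min\{1,e^x\}$. For these proposals (3) holds with $2K$ in place of $K$. We reject if $\hat x=-\infty$ and otherwise distinguish three cases.

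*Case 1: $\hat x\ge h$.* Here $x\ge0$, and we accept with probability $\lambda$ without any evaluation.

*Case 2: $-2h<\hat x<h$.* Here $|x|\le3h$ and the acceptance probability lies in $[\lambda(1-3h),\lambda]$. Draw $u$, and evaluate $f(\theta)$ and $f(\theta')$ only if $u$ falls in this interval. By (3), the expected total cost of such steps is at most $CKnh^2$.

*Case 3: $\hat x\le-2h$.* Here the acceptance probability is $\lambda e^x$. Define
$$\hat a=\lambda e^{\hat x},\qquad w=\min\{\hat a,1-\hat a\},\qquad \iota=\frac{\hat a^2}{w},\qquad d=2h^2\iota,\qquad A=\frac{\hat a}{w\phi(0)} .$$
We have $(1-\hat a)/\hat a\ge|\hat x|\ge2h$ and $2h\le1$. Hence $2h\hat a\le w$, which gives $d\le w/2$. Choose one of the following four actions.

1. With probability $\hat a-w/2-d$, accept.
2. With probability $1-\hat a-w/2-d$, reject.
3. With probability $w$, request virtual evaluations at $\theta$ and $\theta'$, each with precision $2A^2\geq1$. Insert them into (1), and accept if the result exceeds $\hat x$. This action accepts with probability $\Phi(A(x-\hat x))$.
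4. With probability $2d$, evaluate $f(\theta)$ and $f(\theta')$. Accept with probability $1/2+D/(2d)$, where
$$D=\lambda e^x-\hat a-w\{\Phi(A(x-\hat x))-1/2\}.$$

The four probabilities are nonnegative and sum to one. To see that action 4 is well defined, put $y=x-\hat x$. Since $wA\phi(0)=\hat a$ and $|\Phi''|\le1/4$,
$$|D|\le\hat a\,|e^y-1-y|+w\,\big|\Phi(Ay)-\tfrac12-\phi(0)Ay\big|\le\hat ah^2+\frac{wA^2h^2}{8}\le2h^2\iota=d .$$
The last inequality uses $\hat a\le\iota$ and $8\phi(0)^2\ge1$. The total acceptance probability is
$$(\hat a-w/2-d)+w\Phi(Ay)+(d+D)=\lambda e^x .$$
The emulator is therefore exact.

On average, a step in Case 3 requests precision $4wA^2\le C\iota$ and makes $8h^2\iota$ direct evaluations. We have $\iota\le\max\{1,\hat a/(1-\hat a)\}$ and $|\hat x|\ge\max\{|x|,h\}/2$, so
$$\iota\le\min\Big\{\frac1{1-\lambda},\ 1+\frac2{\max\{|x|,h\}}\Big\}.$$
By (3), applied to the modified proposals,
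$$\sum_i\mathbb E\frac1{\max\{|x_i|,h\}}=\int_h^\infty\sum_i\mathbb P(|x_i|\le t)\,\frac{dt}{t^2}\le2Kn\log(1/h)+n .$$
The expected sum of $\iota$ over the steps in Case 3 is thus at most $C\kappa n$, where $\kappa=K\min\{\log n,1/(1-\lambda)\}$. The direct evaluations cost at most $C\kappa nh^2=C\kappa n^{p/(2s+p)}$. By Theorem 2, the virtual ones cost at most $C\kappa R(n)$. ∎

## Appendix B. Proofs and mathematical derivations of Section 4

### B.1 A family of log-likelihoods

Let $f^\circ(\theta)=B\theta_1/2$, where $\theta_1$ is the first coordinate. Put $U=\{\theta\in\Theta:\theta_1\ge3/4\}$ and $V=[0,1/4]^p$, and split $V$ into $M=m^p$ equal cells. Fix a nonzero smooth function $b$, supported inside the unit cube, with $|b|\le1$ and $\int b=0$. Let $b_j$ be its copy rescaled to cell $j$. For $\omega\in\{-1,1\}^M$ define
$$f_\omega=f^\circ+\eta\sum_{j=1}^M\omega_jb_j .$$
There is a constant $c_*\le\min\{1,B/8\}$ such that $f_\omega\in\mathcal F$ whenever $0<\eta\le c_*m^{-s}$. We only use such $\eta$.

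Every choice below also has $\eta\le h$ for large $n$. For $t\ge h$, the event $|x_i|\le t$ then confines the first coordinate of the proposal to an interval of length $8t/B$. This verifies (3) with the value of $K$ stated in Section 4.

For $\theta\in U$ and $\theta'\in V$, let $k_\omega(\theta,\theta')$ and $k^\circ(\theta,\theta')$ be the transition densities of the reference sampler under $f_\omega$ and $f^\circ$. Both lie in $[c,C]$. For $\theta'$ in cell $j$,
$$k_\omega(\theta,\theta')/k^\circ(\theta,\theta')=z_\omega\,g(\eta\omega_jb_j(\theta')),$$
where $z_\omega\in[c,C]$ does not depend on $\theta'$, $g(0)=1$, and $c\le g'\le C$ on $[-\eta,\eta]$. The three samplers give the following values.

- For independent draws, $g(y)=e^y$ and $z_\omega$ is a ratio of normalising constants.
- For the Metropolis rule, $g(y)=e^y$ and $z_\omega=1$, because every move from $U$ to $V$ is downhill.
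- For Barker's rule, $g(y)=a(x^\circ+y)/a(x^\circ)$ with $x^\circ=f^\circ(\theta')-f^\circ(\theta)$, and $z_\omega=1$.

Since $\int b_j=0$ and $\int b_j^2$ is a constant multiple of $1/M$, it follows that
$$\frac{c\eta}M\le\omega_j\int\frac{b_j(\theta')}{k^\circ(\theta,\theta')}\,k_\omega(\theta,\theta')\,d\theta'\le\frac{C\eta}M\qquad\text{for all }\theta\in U. \tag{4}$$

From any state, the next state lies in $U$ with probability at least $c$. Let $n_U$ count the indices $i\le n$ with $\theta^{(i-1)}\in U$. Comparison with a binomial variable gives $\mathbb E n_U\ge cn$ and $\mathbb P(n_U\ge cn)\to1$.

### B.2 Test statistics

Define
$$\xi_{ij}=\mathbf 1\{\theta^{(i-1)}\in U\}\,\frac{b_j(\theta^{(i)})}{k^\circ(\theta^{(i-1)},\theta^{(i)})},$$
with value zero when $\theta^{(i)}\notin V$. These variables are uniformly bounded, and for each $i$ at most one of them is nonzero. We use two versions of a statistic $S_j$. Both are functions of the states alone.

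- The *full* version is $S_j=\sum_i\xi_{ij}$.
- The *first-visit* version keeps only the first nonzero term of this sum. It is used only when $M\ge2n$, so at least $M/2$ cells have not yet contributed at any time.

Put $S=\sum_j\omega_jS_j$ and view it as a sum over $i$. In either version, (4) shows that the conditional means of its terms add up to at least $c\eta n_U$. What remains is a martingale with bounded increments and variance at most $Cn$. Under $P_{f_\omega}$, uniformly in $m$, $\eta$ and $\omega$, we therefore have
$$\mathbb E S\ge c\eta n,\qquad \mathbb P(S\ge c\eta n)\ge1-o(1)-\frac C{n\eta^2}. \tag{5}$$
For the full version, the same decomposition applied to each $S_j$ gives
$$\mathbb E\sum_jS_j^2\le Cn+\frac{Cn^2\eta^2}M . \tag{6}$$
For the first-visit version, $|S_j|\le C$ and $\sum_jS_j^2\le Cn$ for every sequence of states.

### B.3 Proofs of the lower bounds

The *record* of an emulator consists of its random numbers, its evaluations and its output. Let $Q$ be the set of cells in whose interior it evaluates, so that $|Q|\le N$.

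We use one standard inequality. Suppose $\sigma>0$ and $m=1$. The two functions $f_{\pm1}$ differ by at most $2\eta$. By the chain rule, the Kullback-Leibler divergence between the two laws of the record is at most $2\eta^2\,\mathbb E_{f_{+1}}N/\sigma^2$. If these laws are at total variation distance at least $0.4$, Pinsker's inequality gives
$$\mathbb E_{f_{+1}}N\ge c\,\sigma^2/\eta^2 . \tag{7}$$

**Proof of Theorem 5.** It suffices to establish each term separately. Draw $\omega$ uniformly. The likelihood of the record depends only on $(\omega_j)_{j\in Q}$, so the other signs remain independent and uniform given the record. By Chebyshev's inequality, with probability at least $0.9$,
$$S\le\sum_{j\in Q}|S_j|+\Big(10\sum_jS_j^2\Big)^{1/2}. \tag{8}$$

*The term $n^{p/(2s+p)}$.* Take $m=\lceil n^{1/(2s+p)}\rceil$, $\eta=c_*m^{-s}$ and the full statistic. Then $n\eta^2\le M$, and $n\eta^2$ is of order $n^{p/(2s+p)}$. By (5), (6) and Markov's inequality, the event
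$$\Big\{S\ge c\eta n,\ \sum_jS_j^2\le Cn\Big\}$$
has $P_{f_\omega}$-probability at least $0.95$ for a suitable $C$ and large $n$. For an approximate emulator its probability is at least $0.7$. With probability at least $0.6$, this event and (8) both hold. The Cauchy-Schwarz inequality then gives
$$c\eta n\le\sqrt{Cn|Q|}+\sqrt{10Cn}.$$
As $n\eta^2\to\infty$, this forces $|Q|\ge cn\eta^2$.

*The term $n^{1-s/p}$.* Only $s<p/2$ needs treatment. Take $m=\lceil(2n)^{1/p}\rceil$, $\eta=c_*m^{-s}$ and the first-visit statistic. Again $n\eta^2\to\infty$. The preceding argument, now with $|S_j|\le C$, gives $c\eta n\le C|Q|+C\sqrt n$ with probability at least $0.6$. On this event $|Q|\ge c\eta n\ge cn^{1-s/p}$.

*The term $\sigma^2n$.* Take $m=1$, the full statistic and $\eta=C_1/\sqrt n$ with a large constant $C_1$. By (5), the sign of $S_1$ equals $\omega_1$ with $P_{f_\omega}$-probability at least $0.95$. For an approximate emulator this probability is at least $0.7$ under both signs. The two laws of the record are therefore at distance at least $0.4$, and (7) applies. This proves (i).

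*The term $\sigma n$.* Let the emulator be exact and let $\sigma>0$. Take $m=\lceil(2n)^{1/p}\rceil$, $\eta=\min\{\sigma,c_*m^{-s}\}$ and the first-visit statistic. Write $z_t$ and $y_t$, $t\le N$, for the locations and values of the evaluations. Bayes' rule gives $\mathbb E[\omega_j\mid\text{record}]=\tanh\Lambda_j$, where
$$\Lambda_j=\frac\eta{\sigma^2}\sum_{t\le N}b_j(z_t)\{y_t-f^\circ(z_t)\}.$$
Given $\omega$ and the past, $|y_t-f^\circ(z_t)|$ has mean at most $\eta+\sigma\le2\sigma$. Also $\sum_j|b_j|\le1$. Hence $\sum_j\mathbb E|\Lambda_j|\le2(\eta/\sigma)\,\mathbb E N$. By exactness, (5) holds for the output of the emulator, and so
$$c\eta n\le\mathbb E S=\sum_j\mathbb E[S_j\tanh\Lambda_j]\le C\,\frac\eta\sigma\,\mathbb E N .$$
Thus $\mathbb E N\ge c\sigma n$. Together with (i), this proves (ii). ∎

**Proof of Proposition 6.** Fix $\omega$, and let $\omega^j$ be $\omega$ with sign $j$ reversed. Apply (4) to both. Since $b_j/k^\circ$ is bounded, the two transition laws from any $\theta\in U$ are at total variation distance at least $c\eta/M$.

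*Pathwise emulators.* Drive the chains for $f_\omega$ and $f_{\omega^j}$ with the same random numbers. While they agree, the first chain enters or stays in $U$ at the next step with probability at least $c$. From a common state in $U$, they separate with probability at least $c\eta/M$. They therefore agree throughout with probability at most
$$(1-c\eta/M)^{\lfloor n/2\rfloor}. \tag{9}$$

Take $m=\lceil c_1n^{1/(s+p)}\rceil$ and $\eta=c_*m^{-s}$, with $c_1$ so small that (9) is at most $0.1$ for large $n$. Run the emulator on both functions with the same random numbers and noise variables. If $j\notin Q$, the two runs give the same output, and this output is wrong for at least one function whenever the chains separate. Hence
$$0.9\le\mathbb P_{f_\omega}(j\in Q)+\tfrac14+\tfrac14 .$$
Summing over $j$ gives $\mathbb E N\ge0.4M\ge cn^{p/(s+p)}$.

For the noise term, take $m=1$ and $\eta=C_1/n$, with $C_1$ so large that (9) is at most $0.1$. Consider the event that the output equals the chain for $f_{+1}$. It is determined by the record, which includes the driving random numbers. Its probability is at least $3/4$ under $f_{+1}$ and at most $1/4+0.1$ under $f_{-1}$. Now (7) gives $\mathbb E N\ge c\sigma^2n^2$.

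*Stepwise emulators.* Use $m=\lceil c_1n^{1/(s+p)}\rceil$ and $\eta=c_*m^{-s}$ again. Until it evaluates in cell $j$, the emulator behaves identically under $f_\omega$ and $f_{\omega^j}$. Consider a history with no such evaluation and with current state in $U$. The next state must have the correct conditional law under both functions. The emulator must therefore evaluate in cell $j$ during this step with conditional probability at least $c\eta/M$.

Given any history, the next state lies in $U$ with probability at least $c$. Consequently (9) also bounds $\mathbb P_{f_\omega}(j\notin Q)$. It follows that $\mathbb E N\ge0.9M\geq cn^{p/(s+p)}$. ∎
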